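\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ob}{\mathbf{o}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\eb}{\mathbf{e}}
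\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\negl}{\mathrm{negl}}
\allowdisplaybreaks

\title{A Square-Root Statistical Query Barrier for $k$-Sparse Parity\\ under Unknown Distributions, Matched by Sign Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse parity is the standard test case for the cost of feature learning. For $q$ queries of tolerance $\tau$, the classical statistical query (SQ) lower bound constrains only the product $q\tau^{-2}\gtrsim d^k$. On uniform inputs, sign SGD attains this bound with just $\tilde O(d)$ gradient coordinates and pays the rest in batch size. We determine the SQ complexity of the problem when the input distribution is unknown. For fixed $k$ and tolerance $d^{-\alpha}$, the optimal number of queries is
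\[
d^{\max\{k-2\alpha,\;k/2\}+o(1)}.
\]
Precision can therefore replace queries until the square root of the number of hypotheses is reached, and no polynomial precision goes further. The lower bound holds for noiseless labels and for adaptive, randomized, improper learners. It forces parameters times steps to be at least $d^{k/2-o(1)}$ for noise-tolerant gradient training of any architecture, even with unlimited data. The upper bound is attained by a thresholded sign descent on a two-layer network, and it extends to agnostic learning of all $k$-juntas. As a special case, every class of $N$ classifiers can be learned with $\tilde O(\sqrt N)$ statistical queries, and the exponent $1/2$ is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}
In the $k$-sparse parity problem, the label of $\xb\in\{\pm1\}^d$ is the product of $k$ unknown coordinates. About $k\log d$ examples identify them, but under the uniform distribution no smaller set of coordinates says anything about the label. The problem thus isolates the work of finding features, and it has become a common yardstick for gradient-based training.

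The usual measure of this work is the statistical query (SQ) model \citep{kearns}. A learner that estimates $q$ expectations to accuracy $\tau$ needs $q\tau^{-2}=\Omega(d^k)$ \citep{kearns,blum}. For a gradient method, $q$ is the number of parameters times the number of steps, and $\tau^{-2}$ plays the role of the batch size. \citet{barak} proved that SGD on a narrow network comes close to this bound, and \citet{glasgow} reached it for $k=2$. \citet{edelman} read the bound as a frontier along which data, width and time can be exchanged.

\citet{kou} reached the bound for every $k$, using sign SGD with a dead zone on a network of width $2^{\Theta(k)}$. Their result sits at a remarkable point of the frontier. The whole run evaluates only $\tilde O(d)$ partial derivatives, whatever the constant $k$, and the remaining factor $d^{k-1}$ is paid in batch size. The analysis relies on uniform inputs, and the authors ask about non-isotropic data. More broadly, a learner is rarely told the input distribution, and the classical bound says nothing at all once $\tau\le d^{-k/2}$. This leads to the following question:
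\begin{center}
\emph{When the input distribution is unknown, how far can larger batches replace parameters and steps?}
\end{center}

We show that the exchange works down to $q=d^{k/2}$ and then stops. Above this value, the classical frontier can be attained on every distribution. Below it, no polynomial amount of precision allows a learner to do noticeably better than guessing.

\subsection{Our Contributions}
Our results can be summarized as follows.

\begin{theorem}[Informal]
Fix $k\ge1$ and $\alpha>0$. With tolerance $d^{-\alpha}$, learning $k$-sparse parity under an unknown input distribution takes $d^{\max\{k-2\alpha,\,k/2\}+o(1)}$ statistical queries. Sign descent on a two-layer network attains this bound, even for $k$-juntas with arbitrary label noise.
\end{theorem}

The main contribution is the lower bound $d^{k/2-o(1)}$ (Theorem~\ref{thm:lower}). Unlike bounds obtained from statistical dimension, it does not weaken as the tolerance decreases through the polynomial range. At the batch size of \citet{kou}, it raises the required number of queries from $\tilde\Omega(d)$ to $d^{k/2-o(1)}$. The cost comes entirely from not knowing the distribution: for every \emph{known} input distribution, $O(\log d)$ queries of polynomial precision suffice (Corollary~\ref{cor:known}).

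The upper bound (Theorem~\ref{thm:upper}) uses quadratically fewer queries than exhaustive search. Counted per example, it makes $\tilde O(d^k)$ scalar-valued queries, as \citet{kou} do, with no assumption on the inputs or the labels. Taking $k=1$ in the two theorems shows that the worst-case query complexity of a class of $N$ classifiers is $N^{1/2+o(1)}$ (Corollary~\ref{cor:exact}).

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$ and $\chi_S(\xb)=\prod_{j\in S}x_j$. For functions on a hypercube, $\la f,g\ra$ and $\|f\|_p$ refer to the uniform measure, and $\hat f(S)=\la f,\chi_S\ra$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}(\Vb)=\min_{\|\mathbf c\|=1}\|\Vb\mathbf c\|$. A signed measure $\nu$ on the cube acts by $\nu[f]=\sum_{\xb}\nu(\xb)f(\xb)$ and has mass $\sum_{\xb}|\nu(\xb)|$. Asymptotic notation refers to $d\to\infty$ with $k$ and all accuracy parameters fixed, and a tilde hides powers of $\log d$. The symbol $\negl(d)$ stands for a quantity that decays faster than every power of $d$.

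\section{Related Work}
\paragraph{$k$-parity on uniform inputs.} Besides the works above, \citet{abbeleap} and \citet{joshi} describe the difficulty of general sparse functions under a fixed product distribution by leap exponents. Their query lower bounds also concern the product $q\tau^{-2}$. \citet{singh} study how width can be traded for precision and time, with sparse parity as an example. Table~\ref{table:1} compares the bounds closest to ours.

\paragraph{Distribution-free learning.} \citet{feldman} characterizes SQ complexity by a statistical dimension, up to a factor in the number of queries that grows like $\tau^{-2}$. The quantities studied here lie inside that factor. He also separates distribution-free from distribution-specific SQ learning, using lines over a finite field and a bound from statistical dimension. Recent work separates distribution-free SQ and gradient learning from linear prediction over fixed features \citep{patel,barzilai}, and proves conditional running-time lower bounds for juntas \citep{vardi}. We know of no earlier lower bound for sparse parity that stays polynomial in $d$ at every polynomial tolerance. The same square root appears in a different model: \citet{cheu} use a hybrid argument to show that pan-private agnostic learning of sparse parities needs about $d^{k/2}$ \emph{examples}.

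\paragraph{Techniques we build on.} Hiding a large coordinate behind Gaussian noise is the method of lower bounds for adaptive sensing \citep{arias}. Counting possible transcripts, and using noise to limit the influence of one data point, are ideas from adaptive data analysis and differential privacy \citep{dwork}. Our singular value estimate uses the small-ball method of \citet{km}. The algorithm is a randomized form of greedy network growth \citep{lee}. It uses sparse neurons as in \citet{edelman}, and it aggregates correlations with random signs as in \citet{ams} and \citet{valiant}.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Bound & Input distribution & Queries & Batch size $B\approx\tau^{-2}$\\
\midrule
\citet{kearns,blum} & lower & uniform & $d^k/B$ & any\\
Theorem~\ref{thm:lower} & lower & unknown & $d^{k/2-o(1)}$ & any polynomial\\
\midrule
\citet{kou} & upper & uniform & $d$ & $d^{k-1}$\\
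Corollary~\ref{cor:known} & upper & known & $\log d$ & $d^k$\\
Exhaustive search & upper & unknown & $d^k$ & $1$\\
Theorem~\ref{thm:upper} & upper & unknown & $d^k/B$ & $1\le B\le d^{k/2}$\\
\bottomrule
\end{tabular}
\caption{Number of expectations (gradient coordinates) estimated in learning $k$-sparse parity. Constants and logarithmic factors multiplying powers of $d$ are omitted.}\label{table:1}
\end{table}

\section{Problem Setup}\label{sec:problem}
This section defines the learning problem, the query model and the algorithm.

\begin{definition}[$k$-parity with unknown inputs]
A distribution $\cD$ on $\{\pm1\}^d\times\{\pm1\}$ is a \emph{$k$-parity distribution} if $y=\chi_A(\xb)$ almost surely for some $A\subseteq[d]$ with $|A|=k$. The marginal of $\xb$ is unrestricted. For any $\cD$, let $\err_\cD(h)=\PP_\cD(h(\xb)\ne y)$. A \emph{$k$-junta} is a $\pm1$-valued function of at most $k$ coordinates, and $\OPT$ is the least error of a $k$-junta.
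\end{definition}

\begin{definition}[SQ learner]
A \emph{$(q,\tau)$-learner} adaptively chooses at most $q$ functions $\phi(\xb,y)$ with values in $[-1,1]$. For each, an oracle returns a number within $\tau$ of $\EE_\cD\phi$. The learner then outputs any $h:\{\pm1\}^d\to\{\pm1\}$. It may use private randomness and unlimited computation, and its guarantees must hold for every valid oracle.
\end{definition}

\noindent\textbf{Two-layer Neural Networks.} We use the clipped power activation $\sigma(z)=\max\{-1,\min\{1,z\}\}^k$. Split $[d]$ into $\lceil d/b\rceil$ blocks of size at most $b$. A \emph{support} is a union of at most $k$ blocks. There are at most $\lceil d/b\rceil^k$ nonempty supports, and every $k$-set lies in one of them. For a support $U$ and $\wb\in\{\pm1\}^U$, define the neuron
\[
u_{U,\wb}(\xb)=\sigma\bigg(\frac1R\Big(1+\frac{1}{\sqrt{kb}}\sum_{j\in U}w_jx_j\Big)\bigg).
\]
A network $f$ is a linear combination of such neurons. For an accuracy parameter $\epsilon\in(0,1)$, the scale $R$ and the weight decay $\lambda$ are
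\begin{equation}\label{eq:R}
R=1+\sqrt{2\log\big(64(18kb)^k/\epsilon\big)},\qquad \lambda=\tfrac12R^{-k}(kb)^{-k/2}.
\end{equation}

\paragraph{Algorithm.} We minimize $L(f)=\EE_\cD\,\ell(yf(\xb))$ for the smoothed hinge loss $\ell(z)=\epsilon\log(1+e^{(1-z)/\epsilon})$. Start from $f=0$ and visit each support $U$ once. At $U$, repeat the following until $J$ consecutive steps are rejected.
\begin{enumerate}[leftmargin=*,nosep]
\item Draw $\wb\in\{\pm1\}^U$ and $a\in\{\pm1\}$ uniformly, and set $v=a\,u_{U,\wb}-\lambda f$.
\item Obtain an estimate $\hat G$ of $G=-\frac12\EE_\cD[\ell'(yf(\xb))\,y\,v(\xb)]$ with one query.
\item If $\hat G\ge\rho$, accept the step and set $f\leftarrow(1-\lambda\eta)f+\eta\,a\,u_{U,\wb}$. Otherwise reject it.
\end{enumerate}
At the end, let $t$ range over the midpoints of $\lceil1/\epsilon\rceil$ equal subintervals of $[-1,1]$. Query the error of each classifier $\sign(f-t)$ and output the best one.

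\begin{remark}
The power activation, the weight decay and the dead zone $\rho$ are taken from \citet{kou}. The optimizer differs from theirs. Each step reads the thresholded sign of a single derivative, and features are learned by deciding which sparse random neurons to keep.
\end{remark}

\section{Main Results}\label{sec:main}
We start with the property that makes these neurons useful. One random neuron detects any junta on its support, whatever the distribution.

\begin{proposition}\label{prop:neuron}
Let $\nu$ be a signed measure of mass at most $2$, and let $h$ be a $k$-junta whose coordinates lie in a support $U$. With probability at least $9^{-k}/4$ over uniform $\wb$,
\[
\big|\nu[u_{U,\wb}]\big|\ge\lambda\big(|\nu[h]|-\epsilon/2\big).
\]
\end{proposition}
\begin{proof}
Let $\bar u_\wb$ be the neuron without clipping. All terms in the expansion of the $k$-th power have nonnegative coefficients, so
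\[
\bar u_\wb(\xb)=\sum_{S\subseteq U,\,|S|\le k}c_S\,\chi_S(\wb)\chi_S(\xb),\qquad c_S\ge R^{-k}(kb)^{-|S|/2}\ge2\lambda .
\]
Thus $\wb\mapsto\nu[\bar u_\wb]$ is a polynomial of degree at most $k$. Its $L_2$ norm is at least $2\lambda(\sum_S\nu[\chi_S]^2)^{1/2}$, which is at least $2\lambda|\nu[h]|$ by Cauchy--Schwarz and $\sum_S\hat h(S)^2=1$. By Lemma~\ref{lm:hyper}, $|\nu[\bar u_\wb]|\ge\lambda|\nu[h]|$ with probability at least $9^{-k}/2$.

For fixed $\xb$, Hoeffding's inequality shows that clipping occurs with probability at most $2e^{-(R-1)^2/2}$. It changes the value by at most $R^{-k}(2\sqrt{kb})^k=2\lambda(2kb)^k$. Hence
\[
\EE_\wb\big|\nu[u_{U,\wb}-\bar u_\wb]\big|\le8\lambda(2kb)^ke^{-(R-1)^2/2}=9^{-k}\lambda\epsilon/8 .
\]
By Markov's inequality, this difference exceeds $\lambda\epsilon/2$ with probability at most $9^{-k}/4$.
\end{proof}

A learner that knows the input distribution can compute what each candidate junta predicts for $\EE[y\,u_{U,\wb}]$. Precision then replaces almost all queries.

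\begin{corollary}\label{cor:known}
Suppose the marginal of $\xb$ is known and $\OPT=0$. Then $O(\log d)$ nonadaptive queries of tolerance $\tilde\Omega(d^{-k/2})$ give error at most $\epsilon$ with probability $1-o(1)$.
\end{corollary}

Our main theorem says that this fails for an unknown marginal, even one whose Fourier coefficients are all tiny.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $C\ge1$ and $\gamma\in(0,1/2)$. For every $(q,\tau)$-learner with
\[
q\le d^{k/2-\gamma},\qquad\tau\ge d^{-C},
\]
there are a $k$-parity distribution $\cD$ and a valid deterministic oracle such that, with probability $1-o(1)$, the output $h$ satisfies
\[
\err_\cD(h)\ge\tfrac12-d^{-\gamma/(16(k+1))}.
\]
Moreover, $|\EE_\cD\chi_S(\xb)|\le d^{-(k-\gamma)/4}$ for all nonempty $S\subseteq[d]$. The $o(1)$ term is uniform over learners.
\end{theorem}

\begin{corollary}\label{cor:gradient}
Fix $k$ and $C$. Consider any model with $p$ parameters whose per-example partial derivatives are bounded by $d^C$. Suppose it is trained for $T$ steps by any rule that sees the data only through the population gradient, perturbed in each coordinate by either
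\begin{enumerate}[label=(\alph*),nosep]
\item an arbitrary error of size at most $d^{-C}$, or
\item independent Gaussian noise of standard deviation $d^{-C}$.
\end{enumerate}
If it reaches error at most $1/4$ with probability at least $2/3$ on every $k$-parity distribution, then $pT\ge d^{k/2-o(1)}$.
\end{corollary}

For $k\ge3$, a network of constant width trained for polylogarithmically many such steps therefore fails on some input distribution. No choice of activation, momentum or preconditioning repairs this. We next give the parameters under which our algorithm meets the bound.

\begin{condition}\label{cond}
Let $b\in[d]$ and $\epsilon,\delta\in(0,1)$, and let $R,\lambda$ be as in \eqref{eq:R}.
\begin{itemize}[leftmargin=*,nosep]
\item The dead zone is $\rho=\lambda\epsilon/8$, and the step size is $\eta=\epsilon\rho$.
\item The tolerance satisfies $\tau\le\rho/2$.
\item The patience is $J=\lceil8\cdot9^k\log((m+1)/\delta)\rceil$, where $m=\lceil4/(\epsilon\rho^2)\rceil$.
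\end{itemize}
\end{condition}
Here $\rho=\tilde\Theta(b^{-k/2})$ and $m=\tilde\Theta(b^k)$. Larger blocks require finer estimates and leave fewer supports to visit.

\begin{theorem}\label{thm:upper}
Let $\cD$ be any distribution on $\{\pm1\}^d\times\{\pm1\}$. Under Condition~\ref{cond}, the algorithm builds a network of width at most $m$ and makes at most
\[
q=J\big(\lceil d/b\rceil^k+m\big)+\lceil1/\epsilon\rceil=\tilde O\big((d/b)^k+b^k\big)
\]
queries. With probability at least $1-\delta$, its output has error at most $\OPT+2\epsilon$.
\end{theorem}

Together with the classical bound, the two theorems settle the exponent at every polynomial tolerance.

\begin{corollary}\label{cor:exact}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item Fix $k\ge1$ and $\alpha>0$. The least $q$ for which a $(q,d^{-\alpha})$-learner reaches error at most $1/4$ with probability at least $2/3$ on all $k$-parity distributions is $d^{\max\{k-2\alpha,\,k/2\}+o(1)}$. The same holds for reaching error $\OPT+1/4$ on all distributions.
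\item Every class of $N$ classifiers, on any domain, can be learned agnostically with $\tilde O(\sqrt N)$ queries of tolerance $\tilde\Omega(N^{-1/4})$. Some such classes require $N^{1/2-o(1)}$ queries at every polynomial tolerance, even without noise.
\end{enumerate}
\end{corollary}

\begin{remark}
By Hoeffding's inequality, fresh batches of size $B=\lceil8\rho^{-2}\log(2q/\delta)\rceil=\tilde O(b^k)$ answer all the queries with probability at least $1-\delta$. The number of scalar-valued queries is then $qB=\tilde O(d^k+b^{2k})$. This is $\tilde O(d^k)$ throughout the range $b\le\sqrt d$.
\end{remark}

\section{Overview of Proof Technique}
We describe the upper bound first, since it shows where the square root comes from. Full proofs are in the appendix.

\subsection{Warmup: Sign Descent}
Under a general distribution, a large derivative need not point to the target, because irrelevant monomials may also correlate with the label. Following it still lowers the loss, and this limits how often it can happen.

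\begin{lemma}\label{lm:descent}
Under Condition~\ref{cond}, all queries take values in $[-1,1]$, and each accepted step lowers $L$ by at least $\epsilon\rho^2/2$. At most $m$ steps are accepted.
\end{lemma}

\begin{lemma}\label{lm:progress}
Suppose the current support contains the coordinates of a $k$-junta $h$, and $L(f)\ge L(h)+\epsilon$. Under Condition~\ref{cond}, the next step is accepted with probability at least $9^{-k}/8$.
\end{lemma}

After the right support is visited, the loss is nearly as small as that of the best junta. It never rises, so one pass is enough. The pass costs about $(d/b)^k$ queries for the supports and $b^k$ for the accepted steps, and these balance at $b=\sqrt d$.

\subsection{The Lower Bound}\label{subsec:lower}
The usual SQ argument answers all queries from one reference distribution $\cD_0$ on which no parity predicts well. That approach cannot work at small tolerance. Applying Proposition~\ref{prop:neuron} to $\nu[f]=\EE_\cD[yf]-\EE_{\cD_0}[yf]$ shows that $O(1)$ random neurons distinguish any parity distribution $\cD$ from $\cD_0$. The reference must itself be random and hard to learn.

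As a heuristic, consider a mixture of $M$ random clusters. Among the roughly $d^k$ correlations $\EE[y\chi_S]$, one equals $1$ and the others have size about $M^{-1/2}$. Finding the large one by linear measurements should take $d^k/M$ queries, while exploiting the clusters should take $M$. This suggests $M\approx d^{k/2}$. Three ideas turn the heuristic into a proof.

\paragraph{1. Clusters that obey the parity without revealing it.} Write $\zb=(z_0,\dots,z_d)=(y,\xb)$ and $\bar A=A\cup\{0\}$. For a center $\xi\in\{\pm1\}^{d+1}$ and a small $\beta>0$, let $P_\xi$ be the product distribution with mean $\beta\xi$. The small bias damps high-degree queries, which could otherwise single out a cluster. Conditioning $P_\xi$ on $y=\chi_A(\xb)$ would expose $A$ in the low-order moments, so we plant the parity differently.

Call $S\subseteq\{0,\dots,d\}$ \emph{light} if $|S\cap A|<k/2$, or if $|S\cap A|=k/2$ and $0\notin S$. Otherwise call it \emph{heavy}. Exactly one of $S$ and $S\triangle\bar A$ is light, and we denote that set by $S^*$. Define
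\begin{equation}\label{eq:cluster}
P^A_\xi(\zb)=2^{-(d+1)}\big(1+\chi_{\bar A}(\zb)\big)\sum_{S\text{ light}}\beta^{|S|}\chi_S(\xi)\chi_S(\zb).
\end{equation}

\begin{lemma}\label{lm:cluster}
If $(1+\beta)^{k+1}\le2$, then $P^A_\xi$ is a probability distribution supported on $\{y=\chi_A(\xb)\}$, and $\EE_{P^A_\xi}\chi_S=\beta^{|S^*|}\chi_{S^*}(\xi)$ for all $S$.
\end{lemma}

So planting changes only moments that involve at least half of $A$. A fixed monomial of bounded degree is of this kind for only an $O(d^{-k/2})$ fraction of the sets $A$.

\paragraph{2. Mixture weights as noise.} The oracle has almost no room to perturb its answers, so the noise has to be part of the distribution. We give the clusters Gaussian mixture weights. With $q\ll M$ queries, these weights hide the contribution of any one center. Consequently, polynomials built from the learner's adaptive queries behave at each center nearly as they do at a fresh random point.

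\paragraph{3. Planting in three stages.} We split the clusters into three groups and replace $P_\xi$ by $P^A_\xi$ one group at a time. The resulting change in the answers is absorbed by the weights of a second group. The third group lets us carry forward the estimate needed for the next stage without conditioning on the weights used as noise.

\section{Conclusion and Future Work}
For unknown input distributions, the SQ frontier of $k$-sparse parity is given by two constraints: $q\tau^{-2}\gtrsim d^k$ and $q\ge d^{k/2-o(1)}$. Sign descent attains both. Data can thus pay for half of the exponent, and the other half has to be paid in parameters or steps.

Our algorithm is sequential, and it is open whether $\tilde O(d^{k/2})$ queries suffice in polylogarithmically many rounds. It would also be useful to know the superpolynomial precision at which the barrier disappears, and which natural assumptions on the inputs remove it.

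\appendix

\section*{Limitations}
\begin{itemize}[leftmargin=*]
\item The lower bound is proved for fixed $k$ and polynomial tolerance, and it loses a factor $d^{o(1)}$.
\item It applies to methods that tolerate small perturbations of their gradients. Exact minibatch gradients of a specially designed model can reveal individual examples and escape the SQ model \citep{abbepac}. See \citet{barzilaishamir} for lower bounds aimed directly at unperturbed SGD.
\item The upper bound concerns the number of queries. It does not improve the running time of exhaustive search.
\end{itemize}

\section{Preliminary Lemmas}
The first two lemmas collect standard facts.

\begin{lemma}\label{lm:hyper}
Let $f$ be a real polynomial and $F$ a vector of real polynomials on a hypercube, all of degree at most $r$. For $p\ge2$ and $K>0$,
\begin{gather*}
\|f\|_p\le(p-1)^{r/2}\|f\|_2,\qquad \PP\big(|f|\ge\|f\|_2/2\big)\ge9^{-r}/2,\\
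\PP\big(\|F\|>K(\EE\|F\|^2)^{1/2}\big)\le\big((p-1)^{r/2}/K\big)^p .
\end{gather*}
In particular, the last probability is $\negl(d)$ if $r$ is fixed and $K$ is a fixed positive power of $d$.
\end{lemma}
\begin{proof}
The first bound is the hypercontractive inequality \citep[Theorem~9.21]{odonnell}. The second follows from the case $p=4$ and the Paley--Zygmund inequality for $f^2$. For the third, apply Markov's inequality after noting that $\|\sum_iF_i^2\|_{p/2}\le\sum_i\|F_i\|_p^2\le(p-1)^r\EE\|F\|^2$.
\end{proof}

\begin{lemma}[{\citealp[Theorem~12.5 and Chapter~13]{dgl}}]\label{lm:vc}
Draw $n$ independent points from a distribution on $\RR^Q$. Except with probability $8(n+1)^{Q+1}e^{-nu^2/32}$, the empirical measure of every halfspace is within $u$ of its true measure.
\end{lemma}

The next lemma is an adaptive form of the Gaussian change of measure. It says that a small shift of well-conditioned Gaussian measurements cannot make a rare event common.

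\begin{lemma}\label{lm:shift}
Let $\gb\sim N(0,\mathbf I_n)$ and $\kappa>0$. For $t\in[Q]$, let $\vb_t\in\RR^n$ and $b_t,s_t\in\RR$ be measurable functions of $o_1,\dots,o_{t-1}$. Let $\PP$ and $\PP'$ be the laws of $\ob=(o_1,\dots,o_Q)$ generated by
\[
o_t=\la\vb_t,\gb\ra+b_t\qquad\text{and}\qquad o_t=\la\vb_t,\gb\ra+b_t+s_t ,
\]
respectively. Put $\Vb=[\vb_1,\dots,\vb_Q]$, $\sbf=(s_t)_{t\le Q}$ and $\cG=\{\ob:s_{\min}(\Vb)\ge\kappa,\ \|\sbf\|\le\kappa\}$. Every event $E\supseteq\cG^c$ satisfies
\[
\PP'(E)\le\sqrt{e\,\PP(E)}.
\]
This remains true if $\vb_t,b_t,s_t$ and $E$ also depend on side information that is independent of $\gb$ and has the same law in both experiments.
\end{lemma}
\begin{proof}
Let $\cG_t$ impose the conditions of $\cG$ on the first $t$ columns and the first $t$ shifts. These events decrease with $t$, and $\cG_t$ is determined by $o_1,\dots,o_{t-1}$. In both experiments, replace $o_t$ by a fresh standard Gaussian whenever $\cG_t$ fails. This does not change either law on $\cG$. Since $E^c\subseteq\cG$, it does not change $\PP(E)$ or $\PP'(E)$.

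On $\cG_t$, Gram--Schmidt gives $\vb_t=\sum_{l\le t}R_{lt}\eb_l$ with orthonormal $\eb_l$ and $R_{tt}>0$. Define $\zeta_t$ and $u_t$ by
\[
o_t-b_t=\sum_{l\le t}R_{lt}\zeta_l,\qquad s_t=\sum_{l\le t}R_{lt}u_l .
\]
Off $\cG_t$, put $\zeta_t=o_t$ and $u_t=0$. Given the past, $u_t$ is fixed and $o_t\mapsto\zeta_t$ is an affine bijection. On $\cG_t$ we have $\zeta_t=\la\eb_t,\gb\ra$ under $\PP$, and $\zeta_t=\la\eb_t,\gb\ra+u_t$ under $\PP'$. By induction on $t$, given the past, the component of $\gb$ orthogonal to $\eb_1,\dots,\eb_{t-1}$ is standard Gaussian on that subspace. Hence the conditional law of $\zeta_t$ is $N(0,1)$ under $\PP$ and $N(u_t,1)$ under $\PP'$. The likelihood ratio is
\[
W=\exp\Big(\sum_tu_t\zeta_t-\frac12\sum_tu_t^2\Big).
\]
At the last index for which $\cG_t$ holds, the triangular matrix $(R_{lt})$ has least singular value at least $\kappa$ and the shifts have norm at most $\kappa$. So $\sum_tu_t^2\le1$, and
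\[
\EE_\PP W^2\le e\cdot\EE_\PP\exp\Big(2\sum_tu_t\zeta_t-2\sum_tu_t^2\Big)=e .
\]
Cauchy--Schwarz gives the claim. For side information, condition on it and then apply Jensen's inequality.
\end{proof}

\section{Warmup: Sign Descent}
The loss satisfies $(1-z)_+\le\ell(z)\le(1-z)_++\epsilon$, $|\ell'|\le1$ and $0\le\ell''\le1/(4\epsilon)$.

\begin{proof}[Proof of Lemma~\ref{lm:descent}]
Since $\lambda\eta\le1$, an update replaces $\lambda f$ by a convex combination of $\lambda f$ and $a\,u_{U,\wb}$. Hence $|\lambda f|\le1$ and $|v|\le2$ throughout, and the queries lie in $[-1,1]$. An accepted step has $G\ge\rho-\tau\ge\rho/2$, so
\[
L(f+\eta v)\le L(f)-2\eta G+\frac{\eta^2}{2\epsilon}\le L(f)-\frac{\epsilon\rho^2}{2}.
\]
As $L(0)\le2$ and $L\ge0$, at most $4/(\epsilon\rho^2)$ steps are accepted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:progress}]
Define $\nu[v]=-\EE_\cD[\ell'(yf)\,y\,v]$, a signed measure of mass at most $1$. Convexity gives $\nu[h]-\nu[f]\ge L(f)-L(h)\ge\epsilon$. By Proposition~\ref{prop:neuron} and the independent sign $a$, with probability at least $9^{-k}/8$ we have $a\,\nu[u_{U,\wb}]\ge\lambda(\nu[h]-\epsilon/2)$. In that case
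\[
G=\tfrac12\big(a\,\nu[u_{U,\wb}]-\lambda\nu[f]\big)\ge\lambda\epsilon/4=2\rho ,
\]
and every valid answer leads to acceptance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Cut the steps into runs, ending a run whenever a step is accepted or the support changes. Each run has at most $J$ steps. By Lemma~\ref{lm:descent} there are at most $m+\lceil d/b\rceil^k$ runs, which gives the bounds on the width and the queries.

Let $h$ be an optimal junta and $U$ a support containing its coordinates. There are at most $m+1$ runs at $U$. By Lemma~\ref{lm:progress}, a run at $U$ that starts with $L(f)\ge L(h)+\epsilon$ consists of $J$ rejections with conditional probability at most $(1-9^{-k}/8)^J\le\delta/(m+1)$. So with probability at least $1-\delta$, the algorithm leaves $U$ with $L(f)\le L(h)+\epsilon\le2\,\OPT+2\epsilon$. The loss does not increase afterwards.

For each $(\xb,y)$, the fraction of thresholds $t$ with $\sign(f(\xb)-t)\ne y$ is at most $\frac12(1-yf(\xb))_++\epsilon/2$. Some threshold therefore has error at most $L(f)/2+\epsilon/2\le\OPT+3\epsilon/2$. Selecting it by queries costs at most $2\tau\le\epsilon/2$ more.
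\end{proof}

\section{The Lower Bound}
We first verify the construction of Section~\ref{subsec:lower}.

\begin{proof}[Proof of Lemma~\ref{lm:cluster}]
Whether $S$ is light depends only on $S\cap\bar A$. The sum in \eqref{eq:cluster} therefore equals
\[
\prod_{j\notin\bar A}(1+\beta\xi_jz_j)\cdot\sum_{S\subseteq\bar A,\ S\text{ light}}\beta^{|S|}\chi_S(\xi)\chi_S(\zb).
\]
The empty set is light, so the last factor is at least $2-(1+\beta)^{k+1}\ge0$. The factor $1+\chi_{\bar A}$ gives the claimed support. Expanding \eqref{eq:cluster}, the coefficient of $\chi_S(\zb)$ in $2^{d+1}P^A_\xi$ is $\beta^{|S^*|}\chi_{S^*}(\xi)$. This is the moment formula, and $S=\emptyset$ shows that the total mass is $1$.
\end{proof}

\subsection{Four Experiments}
We may assume $q=\lfloor d^{k/2-\gamma}\rfloor$ and $\tau=d^{-C}$. Until the last step, the learner is deterministic. Implied constants depend only on $k,C,\gamma$, and $d$ is large. Set
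\begin{gather*}
Q=q+2,\qquad M=3\lceil d^{(k-\gamma)/2}\rceil,\qquad\beta=d^{-\gamma/(16(k+1))},\qquad K=d^{\gamma/16},\\
r=k+\lceil16(k+1)(C+2k)/\gamma\rceil,\qquad c_0=3^{-r}/14,\qquad\kappa=c_0\sqrt M/\log d .
\end{gather*}
These choices give
\begin{equation}\label{eq:params}
\beta^{-(k+1)}=K,\qquad\beta^{r-k}\le\tau d^{-2k},\qquad Q/M=O(d^{-\gamma/2}),\qquad2K\sqrt Q\le\kappa .
\end{equation}

Draw independently a uniform $k$-set $A\subseteq[d]$, uniform centers $\xi_1,\dots,\xi_M\in\{\pm1\}^{d+1}$, and weights $\pi_\mu=1+g_\mu/\log d$ with $g_\mu\sim N(0,1)$. All weights lie in $[1/2,2]$ except with probability $\negl(d)$. On that event, the hard instance is
\begin{equation}\label{eq:instance}
\cD=\sum_{\mu}\pi_\mu P^A_{\xi_\mu}\Big/\sum_\mu\pi_\mu .
\end{equation}
Split $[M]$ into three equal groups $I_1,I_2,I_3$.

Let $\cP_r$ be the space of polynomials of degree at most $r$ on $\{\pm1\}^{d+1}$. For a query $\phi$, put $\sT\phi=\sum_{|S|\le r}\beta^{|S|}\hat\phi(S)\chi_S$. Define a linear operator $\Delta_A$ by
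\[
\Delta_A\chi_S=\beta^{|S^*|-|S|}\chi_{S^*}-\chi_S .
\]
It vanishes on light monomials, including the constant. A heavy set satisfies $|S\cap\bar A|\ge(k+1)/2$, so $-(k+1)\le|S^*|-|S|\le0$ always holds. In particular, $\Delta_A$ maps $\cP_r$ to itself. By Lemma~\ref{lm:cluster},
\begin{equation}\label{eq:remainder}
\EE_{P^A_\xi}\phi-(\sT\phi+\Delta_A\sT\phi)(\xi)=\sum_{|S|>r}\hat\phi(S)\beta^{|S^*|}\chi_{S^*}(\xi).
\end{equation}

For $i\in\{0,1,2,3\}$, experiment $i$ uses the linear functional on $\cP_r$ given by
\[
\Lambda(\psi)=\sum_{\mu\in[M]}\pi_\mu\psi(\xi_\mu)+\sum_{\mu\in I_1\cup\dots\cup I_i}\pi_\mu(\Delta_A\psi)(\xi_\mu).
\]
It answers a query $\phi$ by the point of $\tau\mathbb Z\cap[-2,2]$ nearest to $\Lambda(\sT\phi)/\Lambda(1)$, with fixed conventions for ties and for $\Lambda(1)=0$. Experiment $0$ does not involve $A$, and experiment $3$ will simulate $\cD$.

Let $\phi_1,\dots,\phi_q$ be the queries and $h$ the output, and put $\phi_{q+1}=y\,h(\xb)$. Apply Gram--Schmidt to $1,\sT\phi_1,\dots,\sT\phi_{q+1}$ to obtain an orthonormal sequence $\Psi=(\psi_1,\dots,\psi_Q)$ in $\cP_r$. When a function lies in the span of its predecessors, extend the sequence by a fixed rule, which is possible since $\dim\cP_r\ge Q$. The \emph{transcript} is $\ob=(\Lambda(\psi_t))_{t\le Q}$. We record two facts.
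\begin{itemize}[leftmargin=*,nosep]
\item By linearity, $o_1,\dots,o_{t+1}$ determine $\Lambda(\sT\phi_t)/\Lambda(1)$. Hence $\psi_t$ is a function of $o_1,\dots,o_{t-1}$, and this function is the same in every experiment.
\item The rounded answers determine $\Psi$, so $\Psi$ takes at most $(5/\tau)^q$ values.
\end{itemize}
Let $\PP_i$ be the joint law of $A$, the centers, the weights and $\ob$ in experiment $i$. For $j\in[3]$, define
\[
\Vb_j=\big(\psi_t(\xi_\mu)\big)_{\mu\in I_j,\,t\le Q},\qquad\Db_j=\big((\Delta_A\psi_t)(\xi_\mu)\big)_{\mu\in I_j,\,t\le Q},\qquad\sbf_j=\Db_j^\top(\pi_\mu)_{\mu\in I_j}.
\]
The vector $\sbf_j$ is the shift of the transcript caused by planting group $j$.

\subsection{Planting Is Small on Average}
Let $N=\binom dk$. For an orthonormal sequence $\Psi$ in $\cP_r$, define
\[
F_\Psi(\xi)=N^{-1/2}\big((\Delta_{A'}\psi_t)(\xi)\big)_{A',\,t}\in\RR^{NQ},
\]
where $A'$ ranges over all $k$-subsets of $[d]$. This vector does not depend on the random set $A$.

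\begin{lemma}\label{lm:fourier}
There is $\theta=O(K^2d^{-k/2})$ such that, for every orthonormal $\Psi$, every $\vb\in\RR^{NQ}$ and uniform $\xi$,
\[
\EE_\xi\|F_\Psi(\xi)\|^2\le Q\theta,\qquad\EE_\xi\la\vb,F_\Psi(\xi)\ra^2\le\theta\|\vb\|^2 .
\]
\end{lemma}
\begin{proof}
Write $\Delta_A=\Gamma_A-\Pi_A$, where $\Pi_A$ is the orthogonal projection onto the heavy monomials. The operator $\Gamma_A$ vanishes on light monomials and sends a heavy $\chi_S$ to $\chi_{S\triangle\bar A}$ times a factor in $[1,K]$. A fixed set $S$ with $|S|\le r$ is heavy with probability at most $2^r(k/d)^{\lceil k/2\rceil}$ over $A$. So for $f\in\cP_r$,
\begin{equation}\label{eq:heavy}
\EE_A\|\Pi_Af\|_2^2=O(d^{-k/2})\|f\|_2^2 .
\end{equation}
Since $\|\Delta_A\psi_t\|_2\le(K+1)\|\Pi_A\psi_t\|_2$, the first bound follows.

For the second, let $f=\la\vb,F_\Psi\ra\in\cP_r$. Then
\[
\|f\|_2^2=\big\la\vb,\EE_\xi[fF_\Psi]\big\ra\le\|\vb\|\Big(\EE_A\sum_t\la f,\Delta_A\psi_t\ra^2\Big)^{1/2},
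\]
and it suffices to bound the expectation on the right by $O(K^2d^{-k/2})\|f\|_2^2$. Bessel's inequality gives $\sum_t\la f,\Pi_A\psi_t\ra^2\le\|\Pi_Af\|_2^2$, so \eqref{eq:heavy} handles the part $\Pi_A$.

For the part $\Gamma_A$, let $f^+=\sum_S|\hat f(S)|\chi_S$ and define $\psi_t^+$ in the same way. Then
\[
|\la f,\Gamma_A\psi_t\ra|\le K\sum_S|\hat\psi_t(S)|\,|\hat f(S\triangle\bar A)|=K\,\widehat{\psi_t^+f^+}(\bar A).
\]
By Parseval's identity, Cauchy--Schwarz and Lemma~\ref{lm:hyper},
\[
\sum_A\la f,\Gamma_A\psi_t\ra^2\le K^2\|\psi_t^+f^+\|_2^2\le K^2\|\psi_t^+\|_4^2\|f^+\|_4^2\le9^rK^2\|f\|_2^2 .
\]
Summing over $t$ and dividing by $N$ completes the proof, because $Q/N=O(d^{-k/2})$.
\end{proof}

With this value of $\theta$,
\begin{equation}\label{eq:small}
K^2M\theta=O(d^{-\gamma/4}).
\end{equation}

\subsection{The Learner Cannot Locate a Cluster}
Lemma~\ref{lm:fourier} concerns a point $\xi$ independent of $\Psi$. The next two lemmas let us use it at the actual centers.

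\begin{lemma}\label{lm:singular}
Except with probability $\negl(d)$ over the centers, $s_{\min}(\Vb_j)\ge2c_0\sqrt M$ holds for all $j\in[3]$ and all possible values of $\Psi$.
\end{lemma}
\begin{proof}
Fix $\Psi$ and $j$. For a unit vector $\mathbf c$, the polynomial $\la\mathbf c,\Psi\ra$ has norm $1$. By Lemma~\ref{lm:hyper}, its absolute value is at least $1/2$ with probability at least $9^{-r}/2$. This event says that $\Psi(\xi)$ lies in one of two disjoint halfspaces. Apply Lemma~\ref{lm:vc} to the points $\Psi(\xi_\mu)$, $\mu\in I_j$, with $u=9^{-r}/8$. Except with probability $\exp(O(Q\log d)-\Omega(M))$, for every unit $\mathbf c$ the event holds for at least a fraction $9^{-r}/4$ of the group. Then
\[
\|\Vb_j\mathbf c\|^2\ge9^{-r}M/48\ge4c_0^2M .
\]
There are $\exp(O(Q\log d))$ pairs $(\Psi,j)$, and $Q\log d=o(M)$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lm:stable}
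Fix a group $I_j$ and an index $\mu\notin I_j$. Let $\mathcal B\subseteq\{\pm1\}^{d+1}$ be a set determined by $A$, the transcript, the centers other than $\xi_\mu$, and the weights outside $I_j$. If $\mathcal B$ always has uniform measure at most $p$, then
\[
\PP_0(\xi_\mu\in\mathcal B)\le2\sqrt p+\negl(d).
\]
\end{lemma}
\begin{proof}
Let $\PP^-$ be experiment $0$ with the term $\mu$ deleted from $\Lambda$. Under $\PP^-$, the center $\xi_\mu$ is independent of $\mathcal B$ and $\Psi$. Hence $\PP^-(\xi_\mu\in\mathcal B)\le p$, and Lemma~\ref{lm:hyper} gives $\PP^-(\|\Psi(\xi_\mu)\|>K\sqrt Q)=\negl(d)$.

Apply Lemma~\ref{lm:shift} with $\PP=\PP^-$, $\PP'=\PP_0$ and $\gb=(g_{\mu'})_{\mu'\in I_j}$. The side information consists of $A$, all centers, and the weights outside $I_j$. Here $\Vb=\Vb_j/\log d$ and $\sbf=\pi_\mu\Psi(\xi_\mu)$. By Lemma~\ref{lm:singular}, the bound on the weights and \eqref{eq:params}, we have $\PP^-(\cG^c)=\negl(d)$. Taking $E=\{\xi_\mu\in\mathcal B\}\cup\cG^c$ gives $\PP_0(E)\le\sqrt{e(p+\negl(d))}$.
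\end{proof}

\subsection{The Unplanted Experiment}
Let $\cS_j$ be the event $\|\sbf_j\|\le\kappa$. Let $\cE$ be the event that all of the following hold.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item For all $j\in[3]$, $s_{\min}(\Vb_j)\ge2c_0\sqrt M$ and $\|\Db_j\|_F\le c_0\sqrt M$.
\item For all $t\le q+1$ and $\mu\in[M]$, $\big|\EE_{P^A_{\xi_\mu}}\phi_t-(\sT\phi_t+\Delta_A\sT\phi_t)(\xi_\mu)\big|\le\tau/2$.
\item $|\Lambda(\sT\phi_{q+1})/\Lambda(1)|\le\beta+\tau/2$.
\end{enumerate}
The event $\cE$ is determined by $A$, the centers and the transcript. The event $\cS_j$ depends in addition on the weights in $I_j$, and on no other weights.

\begin{lemma}\label{lm:null}
$\PP_0(\cE\cap\cS_1\cap\cS_2\cap\cS_3)=1-o(1)$.
\end{lemma}
\begin{proof}
Fix $i\in[3]$, and write $F_\mu=F_\Psi(\xi_\mu)$ and $Z=\sum_{\mu\in I_i}\pi_\mu F_\mu$. For $\mu\in I_i$, let $Z_\mu=Z-\pi_\mu F_\mu$. This vector is determined by the transcript, the centers other than $\xi_\mu$, and the weights in $I_i$. By Lemmas~\ref{lm:fourier} and~\ref{lm:hyper}, the set
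\[
\mathcal B=\Big\{\xi:\ \|F_\Psi(\xi)\|>K\sqrt{Q\theta}\ \text{ or }\ |\la F_\Psi(\xi),Z_\mu\ra|>K\sqrt\theta\,\|Z_\mu\|\Big\}
\]
always has measure $\negl(d)$. Apply Lemma~\ref{lm:stable} with any $j\ne i$ and take a union bound. Except with probability $\negl(d)$, every $\mu\in I_i$ satisfies $\pi_\mu\in[1/2,2]$ and
\[
\|F_\mu\|\le K\sqrt{Q\theta},\qquad|\la F_\mu,Z_\mu\ra|\le K\sqrt\theta\,\|Z_\mu\|\le K\sqrt\theta\,\big(\|Z\|+2K\sqrt{Q\theta}\big).
\]
Put $X=KM\sqrt\theta$. Using $Q\le M$, we obtain
\[
\|Z\|^2=\sum_{\mu\in I_i}\pi_\mu^2\|F_\mu\|^2+\sum_{\mu\in I_i}\pi_\mu\la F_\mu,Z_\mu\ra\le8X^2+2X\|Z\| ,
\]
and therefore $\|Z\|\le4X$.

Under $\PP_0$, the set $A$ is independent of the centers, the weights and the transcript. Averaging over $A$ alone and using \eqref{eq:small} gives
\[
\EE_A\|\sbf_i\|^2=\|Z\|^2\le16K^2M^2\theta=o(\kappa^2),\qquad\EE_A\|\Db_i\|_F^2=\sum_{\mu\in I_i}\|F_\mu\|^2\le MK^2Q\theta=o(M).
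\]
By Markov's inequality and Lemma~\ref{lm:singular}, the events $\cS_i$ and (E1) hold with probability $1-o(1)$.

For (E2), note that $S\mapsto S^*$ is two-to-one and that $|S^*|\ge r-k$ when $|S|>r$. The right side of \eqref{eq:remainder} thus has squared norm at most $2\beta^{2(r-k)}\le2\tau^2d^{-4k}$. Its absolute value exceeds $\tau/2$ on a set of measure at most $8d^{-4k}$, and for $\phi=\phi_t$ this set is determined by $A$ and the transcript. By Lemma~\ref{lm:stable}, (E2) fails with probability $O(QMd^{-2k})=o(1)$.

The same argument, applied to $\sum_{|S|>r}\hat\phi_{q+1}(S)\beta^{|S|}\chi_S$, shows that with probability $1-o(1)$ we have $|\EE_{P_{\xi_\mu}}\phi_{q+1}-\sT\phi_{q+1}(\xi_\mu)|\le\tau/2$ for all $\mu$. Under $P_\xi$, the label is independent of $\xb$ and has mean $\pm\beta$, so $|\EE_{P_\xi}\phi_{q+1}|\le\beta$. When the weights are positive, the ratio in (E3) is a convex combination of the values $\sT\phi_{q+1}(\xi_\mu)$. This proves (E3).
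\end{proof}

\subsection{Planting the Parity}
\begin{lemma}\label{lm:hybrid}
$\PP_i(\cE\cap\cS_1\cap\cS_2\cap\cS_3)=1-o(1)$ for $i=0,1,2,3$.
\end{lemma}
\begin{proof}
We use induction on $i$, starting from Lemma~\ref{lm:null}. Let $i\ge1$, fix $l\in[3]$, and choose $j\in[3]\setminus\{i,l\}$. Take $\gb=(g_\mu)_{\mu\in I_j}$, with $A$, all centers and the weights outside $I_j$ as side information.

Experiments $i-1$ and $i$ then have the form of $\PP$ and $\PP'$ in Lemma~\ref{lm:shift}, with shift $\sbf=\sbf_i$ and
\[
\Vb=\begin{cases}\Vb_j/\log d,&j>i,\\(\Vb_j+\Db_j)/\log d,&j<i.\end{cases}
\]
In both cases (E1) gives $s_{\min}(\Vb)\ge c_0\sqrt M/\log d=\kappa$. Hence $E=(\cE\cap\cS_i\cap\cS_l)^c$ contains $\cG^c$. Since $j\notin\{i,l\}$, the event $E$ is determined by the transcript and the side information. Lemma~\ref{lm:shift} gives $\PP_i(E)\le\sqrt{e\,\PP_{i-1}(E)}=o(1)$. A union bound over $l$ completes the step.
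\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume the weights lie in $[1/2,2]$. By Lemma~\ref{lm:cluster}, the mixture $\cD$ in \eqref{eq:instance} is a $k$-parity distribution. Let the oracle return the answer of experiment $3$ if it is within $\tau$ of $\EE_\cD\phi$, and return $\EE_\cD\phi$ otherwise. This oracle is valid, and it is determined by $A$, the centers and the weights.

In experiment $3$ we have $\Lambda(1)=\sum_\mu\pi_\mu$. On $\cE$, averaging (E2) over $\mu$ gives
\[
\big|\Lambda(\sT\phi_t)/\Lambda(1)-\EE_\cD\phi_t\big|\le\tau/2\qquad(t\le q+1).
\]
Rounding adds at most $\tau/2$. So all answers of experiment $3$ are valid, and the learner's run against the oracle coincides with that experiment. The case $t=q+1$ and (E3) give $|\EE_\cD[y\,h(\xb)]|\le\beta+\tau\le2\beta$, and hence $\err_\cD(h)\ge1/2-\beta$. By Lemma~\ref{lm:hybrid}, this happens with probability $1-o(1)$.

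Next we bound the Fourier coefficients of the marginal. Given the weights, Hoeffding's inequality shows that a nonempty $T\subseteq\{0,\dots,d\}$ satisfies $|\sum_\mu\pi_\mu\chi_T(\xi_\mu)|\le\sqrt{24M|T|\log d}$ except with probability $2d^{-3|T|}$. So this holds for all such $T$ with probability $1-o(1)$. If $S\subseteq[d]$ is nonempty, then so is $T=S^*$, and for large $d$,
\[
|\EE_\cD\chi_S|\le2\beta^{|T|}\sqrt{24|T|\log d/M}\le M^{-1/2}\le d^{-(k-\gamma)/4}.
\]

All estimates are uniform over deterministic learners, and the random instance and oracle do not depend on the learner. For a randomized learner, average over its coins. Some choice of $A$, centers and weights in $[1/2,2]$ then satisfies the last display and makes the learner fail with probability $1-o(1)$.
\end{proof}

\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:known}]
Take $b=d$ and $U=[d]$. Query $\EE_\cD[y\,u_{U,\wb}]$ with tolerance $\lambda\epsilon/2$ for $n$ independent vectors $\wb$. Output any $k$-junta $h$ whose values $\EE[h\,u_{U,\wb}]$, computed from the known marginal, are all within $\lambda\epsilon/2$ of the answers. The target $h^*$ passes this test.

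If $\err_\cD(h)>\epsilon$, then $\nu[f]=\EE[(h^*-h)f]$ has mass at most $2$ and satisfies $\nu[h^*]>2\epsilon$. By Proposition~\ref{prop:neuron}, each query independently has $|\nu[u_{U,\wb}]|>\lambda\epsilon$, and so eliminates $h$, with probability at least $9^{-k}/4$. There are at most $2^{2^k}d^k$ juntas, so $n=O(\log d)$ suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gradient}]
Suppose $pT\le d^{k/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$. Each partial derivative divided by $d^C$ is a statistical query. In case (a), the method is a $(pT,d^{-2C})$-learner, and Theorem~\ref{thm:lower} applies.

In case (b), simulate the method with queries of tolerance $d^{-2C-k}$, letting the learner add the Gaussian noise itself. Fix the instance and oracle that Theorem~\ref{thm:lower} provides for this learner. Given the same past, a real and a simulated gradient coordinate are Gaussians with standard deviation $d^{-C}$ whose means differ by at most $d^{-C-k}$. The Kullback--Leibler divergence between the two runs is therefore at most $pTd^{-2k}/2=o(1)$. By Pinsker's inequality, the real run also fails with probability $1-o(1)$.
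\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
(a) For the upper bound, take $\epsilon=1/8$, $\delta=1/3$, and the largest integer $b\le\sqrt d$ with $\rho/2\ge d^{-\alpha}$. Then $b=\tilde\Theta(\min\{d^{2\alpha/k},\sqrt d\})$, and Theorem~\ref{thm:upper} uses $\tilde O(d^{k-2\alpha}+d^{k/2})$ queries.

Theorem~\ref{thm:lower} gives the lower bound $d^{k/2-o(1)}$. The bound $\Omega(d^{k-2\alpha})$ is the classical one, whose proof we recall. Take uniform inputs and a uniform $k$-set $A$, and answer each query by its mean under independent uniform labels whenever this is valid. By Parseval's identity, a given answer is invalid for at most $\tau^{-2}$ sets $A$, and a given classifier has error at most $1/4$ for at most four sets. The success probability is therefore at most $(q\tau^{-2}+4)/\binom dk$.

(b) Map each input to the vector of the $N$ predictions, and apply Theorem~\ref{thm:upper} with $d=N$, $k=1$ and $b=\lceil\sqrt N\rceil$. The lower bound is Theorem~\ref{thm:lower} with $k=1$, for the class of the $N$ coordinate functions on $\{\pm1\}^N$.
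\end{proof}

\end{document}
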